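# A Short Proof of the Sampling Bound for Two-Stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two-stage stochastic optimization, an action is chosen from a set $X$ before a random scenario is revealed, and is then completed at prices inflated by a factor of at most $\lambda$. The sample average approximation (SAA) method chooses the action that performs best on $N$ sampled scenarios. Charikar, Chekuri and Pál proved that this action is $(1+O(\varepsilon))$-optimal with probability $1-2\delta$ when $N=\Theta(\lambda^2\varepsilon^{-4}\log|X|\log\frac1\delta)$, whatever the variance of the costs. Their proof separates cheap scenarios from expensive ones and analyzes each class in turn.

We show that no such separation is needed. The theorem follows from Markov's inequality and a union bound, in half a page and with no outside concentration result. The proof also lowers the sample size to $8\lambda\varepsilon^{-2}\ln(|X|/\delta)$, which is optimal up to a constant factor for $\lambda\ge2$. The extensions to approximation algorithms and to continuous action spaces follow from the same lemma.

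## 1 Introduction

Many decisions must be made before the relevant data are known, and can be corrected later only at a premium. The standard model for them is the two-stage program

$$\min_{x\in X} f(x)=c(x)+\mathbf E_\omega[q(x,\omega)]. \tag{1}$$

Here $c(x)$ is the price of the *first-stage action* $x$, the *scenario* $\omega$ is drawn from a distribution $\pi$, and $q(x,\omega)$ is the cost of the cheapest *recourse* that completes $x$ in that scenario. For example, $x$ may be a set of warehouses leased in advance, $\omega$ the orders that arrive, and $q(x,\omega)$ the cost of the extra space that must then be leased at short notice. The *inflation factor* $\lambda$ bounds the ratio of short-notice prices to advance prices.

When $\pi$ can only be sampled, the SAA method draws independent scenarios $\omega_1,\dots,\omega_N$ and minimizes

$$\hat f(x)=c(x)+\frac1N\sum_{i=1}^N q(x,\omega_i). \tag{2}$$

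How large must $N$ be? Kleywegt, Shapiro and Homem-de-Mello [7] gave bounds for additive error in terms of a variance parameter. Shmoys and Swamy [11, 12] obtained relative error for a class of linear programs, with a polynomial in $\lambda$ in place of the variance, and Nemirovski and Shapiro [9] gave another analysis of that class. Charikar, Chekuri and Pál [3, Theorem 3] proved the general theorem quoted in the abstract, which requires no convexity. Later work builds on their analysis [8], and Brubach et al. [2] suggested that adaptive thresholds might improve its sample size.

The proof in [3] is the simplest one we know of for the general theorem. It calls a scenario high or low according to a cost threshold, and splits both $f$ and $\hat f$ accordingly. It bounds the probability of a high scenario, and then the number of high samples by a Chernoff bound. A second Chernoff bound handles the low scenarios. Finally, three properties of the resulting pieces are combined so that the high contributions cancel.

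**Results:** We replace this argument by a single estimate. The difference between the recourse costs of an action $x$ and of an optimal action is never more than $\lambda f(x)$ in absolute value, and its mean absolute value is at most $2f(x)$. Its second moment is therefore small relative to $f(x)^2$, however heavy the tails of the costs may be. This proves the theorem of [3] under the same hypotheses, with $\lambda\varepsilon^{-2}$ in place of $\lambda^2\varepsilon^{-4}$.

The proof is complete by the end of Section 3. Sections 4 and 5 recover the extensions given in [3], and Section 6 gives a matching lower bound.

The tools are classical. Comparing each action with an optimal one and taking a union bound is the scheme of [7]. That unbounded costs may have bounded differences underlies Indyk's sampling algorithm for the metric 1-median [6], and also the anchored losses of Cheng et al. [4]. Our exponential moment calculation is the usual one behind Bernstein's inequality, which is routinely applied to loss differences in learning theory [1]. What we add is the observation that the axioms of [3] give exactly the bounds this calculation needs, once the error at $x$ is measured against $f(x)$.

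## 2 Preliminaries

We make the three assumptions of [3]. Each holds for all $x\in X$ and all scenarios $\omega$.

**(A1) Non-negativity.** $c(x)\ge0$ and $q(x,\omega)\ge0$.

**(A2) Empty first stage.** There is an action $0\in X$ with $c(0)=0$ and $q(x,\omega)\le q(0,\omega)$.

**(A3) Bounded inflation.** $q(0,\omega)-q(x,\omega)\le\lambda c(x)$, where $\lambda\ge1$.

**Definition 1** *For $\alpha\ge1$, an action $\bar x$ is an $\alpha$-approximate minimizer of a function $g$ if $g(\bar x)\le\alpha g(x)$ for all $x\in X$. When $\alpha=1$ it is an exact minimizer.*

Assumptions (A2) and (A3) enter only through the following consequence.

**Fact 2** *For all $x,y\in X$ and all $\omega$, we have $q(y,\omega)-q(x,\omega)\le\lambda c(x)$.*

**Proof:** $q(y,\omega)\le q(0,\omega)\le q(x,\omega)+\lambda c(x)$. ■

Fix an exact minimizer $x^*$ of $f$ and write $Z^*=f(x^*)$. If $Z^*=\infty$ there is nothing to prove, so we take $Z^*$ finite. By Fact 2, every $f(x)$ is then finite. Throughout, $0<\varepsilon<1/2$ and $0<\delta<1$.

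## 3 The Discrete Case

In this section and the next, $X$ is finite.

**Theorem 3** *Let $N\ge 8\lambda\varepsilon^{-2}\ln(|X|/\delta)$. With probability at least $1-\delta$, every exact minimizer $\bar x$ of $\hat f$ satisfies $f(\bar x)\le Z^*/(1-\varepsilon)\le(1+2\varepsilon)Z^*$.*

This contains Theorem 3 of [3]. That statement is trivial unless $|X|\ge2$ and $\delta<1/2$, and in that range $\ln(|X|/\delta)\le3\ln|X|\ln\frac1\delta$.

Rare, expensive scenarios can put $\hat f(x)$ far from $f(x)$. But to choose well, we only need the sample not to understate by much the gap between $x$ and $x^*$. We ask that it understate the gap by at most $\varepsilon f(x)$, that is,

$$(1-\varepsilon)f(x)\le Z^*+\hat f(x)-\hat f(x^*). \tag{P}$$

**Lemma 4** *For each fixed $x\in X$, property (P) fails with probability at most $\exp(-\varepsilon^2N/(8\lambda))$.*

We first deduce the theorem and then prove the lemma.

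**Proof of Theorem 3:** By Lemma 4 and the union bound, with probability at least $1-\delta$ property (P) holds for all $x\in X$. Take $x=\bar x$ and use $\hat f(\bar x)\le\hat f(x^*)$. ■

**Proof of Lemma 4:** If $f(x)=0$, every term of (P) is zero almost surely. Otherwise, let

$$D=\frac{q(x^*,\omega)-q(x,\omega)}{f(x)},$$

and let $D_i$ be its value at $\omega_i$. By (1) and (2), property (P) fails exactly when $\sum_i(D_i-\mathbf E[D])>\varepsilon N$.

By (A1) and the optimality of $x^*$, each of $c(x)$, $c(x^*)$, $\mathbf E[q(x,\omega)]$ and $\mathbf E[q(x^*,\omega)]$ is at most $f(x)$. The first two bounds and Fact 2 give $|D|\le\lambda$. The last two give $\mathbf E|D|\le2$. Hence $\mathbf E[D^2]\le2\lambda$.

Put $t=\varepsilon/(4\lambda)$, so that $|tD|\le1$. Since $1+u\le e^u$ for all $u$, and $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbf E[e^{tD}]\le1+t\,\mathbf E[D]+2\lambda t^2\le e^{t\mathbf E[D]+2\lambda t^2}.$$

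By independence and Markov's inequality,

$$\Pr\Big[e^{t\sum_i(D_i-\mathbf E[D])}>e^{t\varepsilon N}\Big]\le e^{(2\lambda t^2-t\varepsilon)N}=e^{-\varepsilon^2N/(8\lambda)}.\qquad■$$

**Remark.** If one quotes a Chernoff–Hoeffding bound, as [3] does, the proof can stop at $|D|\le\lambda$. Hoeffding's inequality [5] says that an average of $N$ independent variables in $[-\lambda,\lambda]$ exceeds its mean by more than $\varepsilon$ with probability at most $\exp(-\varepsilon^2N/(2\lambda^2))$. So $2\lambda^2\varepsilon^{-2}\ln(|X|/\delta)$ samples suffice, which already implies the theorem of [3].

## 4 SAA with Approximation Algorithms

Often the sampled problem can only be solved approximately. If $\bar x$ is an $\alpha$-approximate minimizer of $\hat f$, then $\hat f(x^*)\ge\hat f(\bar x)/\alpha$, and (P) gives

$$(1-\varepsilon)f(\bar x)\le Z^*+(1-1/\alpha)\hat f(\bar x). \tag{3}$$

It remains to keep the sampled objective small. Two ways to do this were proposed in [3]: repeating the method, and rejecting expensive samples. The second is credited there also to Ravi and Singh. We analyze both.

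### 4.1 Repetition

**Theorem 5** *Let $k=\lceil2\varepsilon^{-1}\ln\frac1\delta\rceil$. Build $\hat f^1,\dots,\hat f^k$ independently, each from $N\ge8\lambda\varepsilon^{-2}\ln(k|X|/\delta)$ samples. Let $\bar x^j$ be an $\alpha$-approximate minimizer of $\hat f^j$, and choose $i$ to minimize $\hat f^i(\bar x^i)$. With probability at least $1-2\delta$, we have $f(\bar x^i)\le\frac{1+\varepsilon}{1-\varepsilon}\alpha Z^*$.*

**Proof:** By Lemma 4, with probability at least $1-\delta$ property (P) holds for all $x$ in all $k$ runs. By Markov's inequality, a given run has $\hat f^j(x^*)>(1+\varepsilon)Z^*$ with probability at most $1/(1+\varepsilon)\le e^{-\varepsilon/2}$. So with probability at least $1-\delta$, some run $j$ has $\hat f^j(x^*)\le(1+\varepsilon)Z^*$. In that case

$$\hat f^i(\bar x^i)\le\hat f^j(\bar x^j)\le\alpha(1+\varepsilon)Z^*. \tag{4}$$

Substituting into (3) proves the theorem. ■

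### 4.2 Rejection

Here we need a tail bound for trimmed sums. Its proof uses symmetric polynomials in the manner of Schmidt, Siegel and Srinivasan [10].

**Fact 6** *Let $Q_1,\dots,Q_N$ be independent and non-negative, each with mean $\mu$. Let $0\le m<N$, and let $S$ be the sum of all but the $m$ largest. Then $\Pr[S>(1+\varepsilon)N\mu]\le(1+\varepsilon)^{-(m+1)}$.*

**Proof:** Let $T_r$ be the sum of $Q_{i_1}\cdots Q_{i_r}$ over all ordered $r$-tuples of distinct indices, with $T_0=1$. For $r\le m$, the variables outside any such tuple sum to at least $S$, so $T_{r+1}\ge ST_r$. Hence $\mathbf E[S^{m+1}]\le\mathbf E[T_{m+1}]\le(N\mu)^{m+1}$. Now apply Markov's inequality. ■

Let $m=\lfloor2\varepsilon N/\lambda\rfloor$, and let $R$ index the $m$ samples with the largest values of $q(0,\omega_i)$. Rejecting these samples leaves the function

$$\bar f(x)=c(x)+\frac1N\sum_{i\notin R}q(x,\omega_i).$$

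**Theorem 7** *Let $N\ge8\lambda\varepsilon^{-2}\ln(|X|/\delta)$. With probability at least $1-2\delta$, every $\alpha$-approximate minimizer $\bar x$ of $\bar f$ satisfies $f(\bar x)\le\frac{1+2\varepsilon}{1-\varepsilon}\alpha Z^*$.*

**Proof:** Apply Fact 6 to $Q_i=q(x^*,\omega_i)$, noting that $m+1\ge2\varepsilon^{-1}\ln\frac1\delta$. Together with Lemma 4, this shows that with probability at least $1-2\delta$ we have both $S\le(1+\varepsilon)N\mu$ and (P) for all $x$.

Let $R^*$ index the $m$ largest $Q_i$. By Fact 2 and the choice of $R$,

$$\sum_{i\in R^*}Q_i\le\sum_{i\in R^*}q(0,\omega_i)\le\sum_{i\in R}q(0,\omega_i)\le\sum_{i\in R}Q_i+m\lambda c(x^*).$$

Since $m\lambda\le2\varepsilon N$ and $Z^*=c(x^*)+\mu$, it follows that

$$\bar f(x^*)\le(1+2\varepsilon)c(x^*)+S/N\le(1+2\varepsilon)Z^*. \tag{5}$$

By Fact 2, the rejected samples contribute at most $m\lambda c(x^*)/N\le2\varepsilon Z^*$ to $\hat f(\bar x)-\hat f(x^*)$. The rest of this difference is $\bar f(\bar x)-\bar f(x^*)\le(\alpha-1)\bar f(x^*)$. So (P) and (5) give

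$$(1-\varepsilon)f(\bar x)\le(1+2\varepsilon)Z^*+(\alpha-1)\bar f(x^*)\le\alpha(1+2\varepsilon)Z^*.\qquad■$$

## 5 The Continuous Case

Following [3], suppose now that $X\subseteq\mathbb R^n_+$, that $f$ attains its minimum, that $c(x)=\sum_ic_ix_i$ with all $c_i\ge0$, and that in every scenario

$$|q(x,\omega)-q(x',\omega)|\le\lambda\sum_ic_i|x_i-x_i'|.$$

Lemma 4 did not use the finiteness of $X$, so the usual grid argument [3, 12] applies.

**Lemma 8** *Let $B\ge1$, $K=\lceil n\lambda B/\varepsilon\rceil^n$ and $N\ge8\lambda\varepsilon^{-2}\ln(K/\delta)$. With probability at least $1-\delta$, every $x\in X$ with $c(x)\le BZ^*$ satisfies (P) with $4\varepsilon Z^*$ added to its right side.*

**Proof:** For such $x$, each $c_ix_i$ lies in $[0,BZ^*]$. Cutting this interval into $\lceil n\lambda B/\varepsilon\rceil$ equal parts divides these actions into at most $K$ cells (one cell if $Z^*=0$). Fix one action in each non-empty cell. By Lemma 4, all the chosen actions satisfy (P) with probability at least $1-\delta$. Two actions in the same cell have $\sum_ic_i|x_i-x_i'|\le\varepsilon Z^*/\lambda$, so each of $f$ and $\hat f$ varies by at most $2\varepsilon Z^*$ within a cell. ■

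Our proofs use (P) only at the action returned, so it is enough to bound that action's first-stage cost. In Theorems 5 and 7, this cost is at most $2\alpha Z^*$ by (4) and (5), neither of which relied on (P), and we take $B=2\alpha$. In Theorem 3, Markov's inequality gives $c(\bar x)\le\hat f(x^*)\le Z^*/\delta$ except with an additional probability $\delta$, and we take $B=1/\delta$.

All three theorems therefore carry over, with $K$ in place of $|X|$ and an extra $4\varepsilon Z^*/(1-\varepsilon)$ in the guarantee. In particular, exact SAA needs only $O(\lambda\varepsilon^{-2}n\log\frac{n\lambda}{\varepsilon\delta})$ samples.

## 6 A Matching Lower Bound

Shmoys and Swamy [11] showed that $\Omega(\lambda)$ samples are necessary. The standard argument for identifying one biased coin among many shows that the whole bound of Theorem 3 is tight.

**Theorem 9** *Let $\lambda\ge2$, $3\le|X|<\infty$ and $\varepsilon,\delta\le1/4$. There are costs satisfying (A1)–(A3) with the following property. Any rule that uses $N$ samples and, for every $\pi$, returns a $(1+\varepsilon)$-approximate minimizer of $f$ with probability at least $1-\delta$ must have $N\ge\frac{\lambda}{64\varepsilon^2}\ln\frac{|X|}{4\delta}$.*

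**Proof:** Let $X=\{0,\dots,k\}$, and let the scenarios be vectors $\omega\in\{0,1\}^k$. Set $c(0)=0$ and $q(0,\omega)=\lambda$. For $j\ge1$, set $c(j)=1$ and $q(j,\omega)=\lambda\,\omega(j)$. Under $\pi_0$ the bits are independent with mean $p=1/\lambda$. The distribution $\pi_j$ is the same, except that bit $j$ has mean $p'=(1-2\varepsilon)/\lambda$.

Under $\pi_j$, action $j$ costs $2-2\varepsilon$ and every other action costs at least $2$, so $j$ is the only acceptable answer. Choose $j\ge1$ that the rule returns with probability $b\le1/k$ under $\pi_0$. Under $\pi_j$ it is returned with probability $a\ge1-\delta$.

The symmetrized Kullback–Leibler divergence between bits of means $a$ and $b$ is $J(a,b)=(a-b)\ln\frac{a(1-b)}{b(1-a)}$. This divergence adds over independent coordinates and cannot increase when the rule is applied. Therefore

$$\frac14\ln\frac{3k}{8\delta}\le J(a,b)\le N\,J(p,p')\le N\frac{(p-p')^2}{p'(1-p)}\le\frac{16\varepsilon^2N}{\lambda}.$$

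Since $k\ge2|X|/3$, the claim follows. ■
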